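\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short convergence proof for imperfect best-response mechanisms\\ in NBR-solvable games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferraioli and Penna proved that, in games solvable by iterated elimination of never best-responses, best-response dynamics reach the equilibrium despite mistakes, provided that the schedule is fair and mistakes are rare enough. We derive their theorem from one inequality and a telescoping sum.

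The proof also improves the bound. Suppose that $\ell$ eliminations solve the game and that at most $\eta$ players move at each step. Suppose also that, given the past, each move is a mistake with probability at most $p$, and each player moves within $R$ steps with probability at least $1-\eps$. Then the expected time to reach the equilibrium is at most $R\ell/(1-\eps-\eta R\ell p)$, whenever the denominator is positive. This saves a factor $\log\ell$ in both the time and the condition on $p$.
\end{abstract}

\section{Introduction}
Many distributed protocols ask each participant to keep switching to whichever action is currently best for her. Nisan, Schapira, Valiant and Zohar~\cite{NSVZ} analyzed such protocols on \emph{NBR-solvable} games, in which the repeated deletion of never best-responses leaves a single profile. This class includes models of interdomain routing and of congestion control. They showed that play reaches the surviving profile as long as everybody keeps getting turns. Under a further condition on the payoffs, they also showed that nobody gains by disobeying.

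Ferraioli and Penna~\cite{FP} allowed every update to be wrong with probability up to $p$. Their main convergence theorem \cite[Theorem~4]{FP} gives convergence in $O(R\ell\log\ell)$ steps, with probability $1-\delta$, when $p\le c/(\eta R\ell\log\ell)$. Here $\ell$ counts the eliminations, $R$ measures how long a player waits for a turn, and $\eta$ bounds the number of simultaneous updates.

Their proof assigns a block of time to each elimination and needs \emph{all} $\ell$ blocks to succeed. It therefore has three parts: an estimate for one block, an induction that chains the blocks, and an amplification of the fairness guarantee that brings the failure probability of a block down to $\delta/\ell$. This suggests a question:
\begin{quote}
\emph{Is it enough for a block to make progress on average?}
\end{quote}

\paragraph{Our contribution.}
It is enough, and then the induction and the amplification both disappear. We track the number of eliminations still outstanding. In $R$ steps, the player who can lower this number gets a turn with probability at least $1-\eps$. Mistakes occur in those steps with probability at most $\eta Rp$ and cost at most $\ell$. So the number falls by at least $1-\eps-\eta R\ell p$ on average, and it starts at no more than $\ell$.
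\begin{itemize}
\item \emph{Convergence.} Theorem~\ref{th:main} makes this argument precise. It uses only the definitions and Observation~\ref{obs:step}, and has no parameter to tune. For fixed $\eps$ and $\delta$ it gives time $O(R\ell)$ when $p\le(1-\eps)/(2\eta R\ell)$, a condition that does not involve $\delta$. We take fairness to hold conditionally on the past, as the amplification in \cite{FP} implicitly does. Remark~\ref{rem:fair} shows that the same argument gives the original bounds if only the outcome of that amplification is assumed.
\item \emph{Complements.} For concurrent updates, an example shows that both orders of magnitude are best possible. The same game gives a short proof of the fixed-time lower bound of \cite{FP} (Theorem~\ref{th:negative}). For $p$ small enough in terms of $\delta$, we also recover the guarantee at every late time (Corollary~\ref{cor:late}) and deduce approximate incentive compatibility in games with a clear outcome (Theorem~\ref{th:ic}). The main proof needs none of these.
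\end{itemize}

\paragraph{Related work.}
Best responses with random mistakes are a classical tool for equilibrium selection \cite{KMR,Young}. The model used here is that of \cite{FP}, whose proof is the closest earlier work and the only proof of the theorem that we know. We keep the two events of its one-block estimate \cite[Lemma~5]{FP}. The deterministic fact underneath, Observation~\ref{obs:step}, is the idea of \cite{NSVZ}.

Turning expected progress into a hitting time is the \emph{additive drift} method, associated with Hajek~\cite{Hajek} and with He and Yao~\cite{HY}. Our telescoping sum is its standard proof; see Lengler~\cite[Theorem~1]{Lengler}. Weighing steady gains against rare large losses, and restarting after a failure, are familiar from the analysis of evolutionary algorithms under noise \cite{GK,Sudholt}. Our contribution is to apply this method to the elimination sequence.

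\section{Definitions}
Let $G$ be a game with $n$ players, finite strategy sets and utilities $u_1,\dots,u_n$. A subgame restricts each player to a subset of her strategies, and we identify it with its set of profiles.

\paragraph{Imperfect best-response dynamics.}
Play starts from an arbitrary profile $X_0$. At step $t\ge1$ a schedule selects at most $\eta$ players. They choose new strategies, the others keep theirs, and the resulting profile is $X_t$. An update is a \emph{mistake} if it is not a best response in $G$ to $X_{t-1}$. The \emph{history at time $a$} consists of all selections and profiles up to time $a$.

\begin{definition}[$p$-imperfect response rule]
Given any history and the set of players selected next, each selected player makes a mistake with probability at most $p$.
\end{definition}

\begin{definition}[$(R,\eps)$-fair schedule]\label{def:fair}
Given any history at time $a$, each player has probability at least $1-\eps$ of being selected in one of the steps $a+1,\dots,a+R$. Here $0\le\eps<1$.
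\end{definition}

An \emph{imperfect best-response dynamics} is one that satisfies both definitions. Neither independence nor the Markov property is assumed. By the union bound, given any history,
\begin{equation}\label{eq:union}
\Pr(\text{some mistake occurs in the next $t$ steps})\le \eta pt.
\end{equation}

\paragraph{Never best-responses.}
A strategy is a \emph{never best-response} (NBR) in a subgame if, against each profile of that subgame, its owner has a strictly better strategy.

\begin{definition}[elimination sequence]
An elimination sequence of length $\ell$ is a chain of subgames
\[
G=G_0\supset G_1\supset\dots\supset G_\ell=\hat G
\]
in which $G_{k+1}$ arises from $G_k$ by deleting strategies of one player $i^{(k)}$ that are NBR in $G_k$. If $\hat G$ is a single profile $\s^*$, the game is \emph{NBR-solvable}, and $\s^*$ is its unique pure Nash equilibrium.
\end{definition}

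We fix such a sequence, with $\ell\ge1$. Choosing a shortest one gives the parameter $\ell$ of \cite{FP}.

\begin{obs}\label{obs:step}
If $X_{t-1}\in G_k$ and step $t$ has no mistake, then $X_t\in G_k$. If in addition $k<\ell$ and $i^{(k)}$ is selected at step $t$, then $X_t\in G_{k+1}$.
\end{obs}
\begin{proof}
The profile $X_{t-1}$ lies in each of $G_0,\dots,G_k$, so a best response to it is deleted from none of them. Hence the selected players choose strategies of $G_k$, and even of $G_{k+1}$ if $k<\ell$. The others keep strategies of $G_k$, and only $i^{(k)}$ loses strategies in passing to $G_{k+1}$.
\end{proof}

\paragraph{Convergence and the main result in \cite{FP}.}
Let $\tau$ be the first time $t\ge0$ with $X_t\in\hat G$. In an NBR-solvable game, the dynamics \emph{converges within $T$ steps} if $\tau\le T$.\footnote{In \cite{FP} the visit must occur at a positive time. This matters only if $X_0=\s^*$, in which case we start the clock at time $1$.} The statement to be proved is the following. Its constants may depend on $\delta$ and $\eps$, as they do in the original proof, and $\log\ell$ is understood to be at least $1$.

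\begin{theorem}[{\cite[Theorem~4]{FP}}]\label{th:FP}
For every $\delta>0$ there is $c>0$ such that, in any NBR-solvable game, any imperfect best-response dynamics with $p\le c/(\eta R\ell\log\ell)$ converges within $O(R\ell\log\ell)$ steps with probability at least $1-\delta$.
\end{theorem}

\section{Convergence properties}
We first see how small $p$ may have to be. The proof of Theorem~\ref{th:FP}, in Section~\ref{sec:positive}, can be read independently.

\subsection{A negative result}
\begin{theorem}\label{th:negative}
For every $n$ and $p$ there are an $n$-player NBR-solvable game with $\ell=n$, a $p$-imperfect response rule and a starting profile with the following properties.
\begin{enumerate}
\item[(a)] Under a suitable $(2^{n-1},0)$-fair schedule, $\Pr(X_t=\s^*)\le e^{-p2^{n-1}}$ for every $t$.
\item[(b)] If all players are selected at every step and $4$ divides $n$, then $\tau\ge n$, and $\Pr(\tau\le T)\le(4T/n)\,e^{-pn^2/8}$ for every $T$.
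\end{enumerate}
\end{theorem}

In (b) we have $R\ell=n$ and $\eta R\ell=n^2$. So in this example $R\ell$ steps are necessary, and convergence in $O(R\ell)$ steps with constant probability requires $p=O(1/(\eta R\ell))$. Part (a), with $p=2^{1-n}\ln(1/\delta)$ and $n$ large, is what the proof of \cite[Theorem~2]{FP} establishes.\footnote{The text of \cite{FP} also asserts a bound, uniform in $t$, on the probability of having visited $\s^*$ by time $t$. We do not claim this. It fails for this construction when $p<1$, because a whole period without mistakes eventually occurs.}

\paragraph{The game and the response rule.}
Both are taken from \cite{FP}, as is the schedule in (a). The strategies are $0$ and $1$. Player $i$ earns $1$ if $s_i=\prod_{j<i}s_j$, and $0$ otherwise. Players $1,\dots,n$ can delete strategy $0$ in this order, so $\s^*=(1,\dots,1)$. Play starts at $(0,\dots,0)$. Each update independently plays $0$ with probability $p$. Otherwise it is called \emph{sound} and plays the best response. Thus an update of player $i$ produces $1$ only if it is sound and players $1,\dots,i-1$ all play $1$.

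\begin{proof}[Proof (of Theorem~\ref{th:negative})]
(a) Let $w_0$ be the empty word and $w_i=w_{i-1}\,i\,w_{i-1}$. Select one player at a time, repeating the word $w_{n-1}\,n$ of length $2^{n-1}$. We claim that players $1,\dots,i$ all play $1$ after a run of $w_i$ only if every update of that run was sound. Indeed, by induction, the final strategies of $1,\dots,i-1$ force the second copy of $w_{i-1}$ to be sound. The strategy of $i$ forces her own update and, again by induction, the first copy to be sound. Consequently player $n$ plays $1$ only if all $2^{n-1}$ updates of the last completed period were sound. This has probability $(1-p)^{2^{n-1}}$.

(b) Let $n=4h$. If players $1,\dots,i$ play $1$ at time $t$, then $t\ge1$, their updates at step $t$ were sound, and players $1,\dots,i-1$ played $1$ at time $t-1$. So $X_t=\s^*$ implies that $t\ge n$ and that the first $2h$ players were sound throughout the last $2h$ steps. If $t\le T$, these steps contain one of the at most $T/h$ intervals $\{jh+1,\dots,jh+h\}\subseteq[1,T]$. On each such interval, the updates of those players are all sound with probability $(1-p)^{2h^2}$. The union bound finishes the proof.
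\end{proof}

\subsection{A positive result (expected convergence time)}\label{sec:positive}
The next theorem implies Theorem~\ref{th:FP}, with $c=(1-\eps)/2$. It does not require $\hat G$ to be a single profile.

\begin{theorem}\label{th:main}
Consider an imperfect best-response dynamics on a game with an elimination sequence of length $\ell$. If $\gamma=1-\eps-\eta R\ell p$ is positive, then, from any starting profile,
\[
\E[\tau]\le R\ell/\gamma .
\]
In particular, if $p\le\frac{1-\eps}{2\eta R\ell}$, then for every $\delta>0$ we have $\tau\le\frac{2R\ell}{(1-\eps)\delta}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $D_t=\ell-\max\{k: X_t\in G_k\}$ for $t<\tau$, and $D_t=0$ for $t\ge\tau$. Fix a history at time $a$ with $\tau>a$, and write $D_a=\ell-k\ge1$. Let $A$ be the event that $i^{(k)}$ is selected in the next $R$ steps, and let $M$ be the event that these steps contain a mistake. Then
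\begin{equation}\label{eq:key}
D_a-D_{a+R}\ \ge\ \one_A-\ell\,\one_M .
\end{equation}
Indeed, if there is no mistake this is Observation~\ref{obs:step}, and in any case the left side is at least $1-\ell$.

By fairness and \eqref{eq:union}, the right side has conditional expectation at least $\gamma$. If instead $\tau\le a$, then $D_a=D_{a+R}=0$. Hence $\E[D_a]-\E[D_{a+R}]\ge\gamma\Pr(\tau>a)$. Summing over $a=0,R,2R,\dots$ gives
\[
\ell\ \ge\ \gamma\sum_{j\ge0}\Pr(\tau>jR)\ =\ \gamma\,\E\bigl[\lceil\tau/R\rceil\bigr]\ \ge\ \gamma\,\E[\tau]/R .
\]
The last assertion is Markov's inequality.
\end{proof}

For $p=\eps=0$ the bound is exactly the $R\ell$ steps given by \cite{NSVZ}. Restarting improves the dependence on $\delta$ and gives the counterpart of \cite[Corollary~10]{FP}.

\begin{cor}\label{cor:late}
In the setting of Theorem~\ref{th:main}, let $0<\delta<1$ and $T=\lceil 4R\ell/(1-\eps)\rceil\cdot\lceil\log_2(2/\delta)\rceil$.
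\begin{enumerate}
\item[(a)] If $p\le(1-\eps)/(2\eta R\ell)$, then $\Pr(\tau>T)\le\delta/2$.
\item[(b)] If $p\le\delta/(2\eta T)$, then $\Pr(X_t\in\hat G)\ge1-\delta$ for every $t\ge T$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{th:main} applies after any history. So, given the past, each window of $\lceil4R\ell/(1-\eps)\rceil$ steps misses $\hat G$ with probability at most $1/2$. This proves (a). The hypothesis of (b) implies that of (a). By Observation~\ref{obs:step}, if $X_t\notin\hat G$ then either $\hat G$ was not visited during $[t-T,t]$, or the last $T$ steps contain a mistake. By (a) and \eqref{eq:union}, each event has probability at most $\delta/2$.
\end{proof}

\begin{remark}[the meaning of fairness]\label{rem:fair}
Definition~\ref{def:fair} is printed in \cite{FP} without the conditioning. It is then used there to conclude that
\begin{equation}\label{eq:amp}
\Pr(\text{a given player is not selected in a given interval of $jR$ steps})\le\eps^j .
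\end{equation}
The unconditional bound for $j=1$ alone would make Theorem~\ref{th:FP} false for $\delta<\eps$. With probability $\eps$, the schedule could forever ignore a player who starts away from her equilibrium strategy.

Our argument proves Theorem~\ref{th:FP} even if only \eqref{eq:amp} is assumed. Use \eqref{eq:key} with blocks of length $R'=jR$, and let $p\le1/(2\eta R'\ell)$. A block misses one of $i^{(0)},\dots,i^{(\ell-1)}$ with probability at most $\ell\eps^j$, so
\[
\E[D_a]-\E[D_{a+R'}]\ge\tfrac12\Pr(\tau>a)-\ell\eps^j .
\]
Summing over $N$ blocks gives $\Pr(\tau>NR')\le2\ell/N+2\ell\eps^j$. This is at most $\delta$ if $N=\lceil4\ell/\delta\rceil$ and $j$ is the least positive integer with $\eps^j\le\delta/(4\ell)$. Since $j=O(\log\ell)$, these are the bounds of Theorem~\ref{th:FP}.
\end{remark}

\section{Incentive compatibility property}
An NBR-solvable game has a \emph{clear outcome} \cite{NSVZ} if, for each player $i$, there is an elimination sequence ending in $\s^*$ such that $\s^*$ maximizes $u_i$ over $G_k$. Here $k$ is the first index with $i^{(k)}=i$, and $k=\ell$ if there is none. Corollary~\ref{cor:late} supplies the two payoff estimates used for \cite[Theorem~8]{FP}. We follow that argument, but state its conclusion as an approximate guarantee, without a further condition on the payoffs.

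\begin{theorem}\label{th:ic}
Let $G$ be NBR-solvable with a clear outcome, and let $0\le u_i\le U$. Let $\ell$ be the length of the sequence for player $i$, take $\delta$ and $T$ as in Corollary~\ref{cor:late}, and let $p\le\delta/(2\eta T)$. Suppose that, whatever $i$ does, the schedule is $(R,\eps)$-fair and the other players are $p$-imperfect. Then replacing a $p$-imperfect rule by any other rule raises the expected utility of $i$, at any fixed time $t\ge T$, by at most $\delta U$.
\end{theorem}
\begin{proof}
Write $u^*=u_i(\s^*)$. By Corollary~\ref{cor:late}(b), a $p$-imperfect rule earns at least $(1-\delta)u^*$.

Now let $i$ use any rule. The truncated sequence $G_0\supset\dots\supset G_k$ deletes none of her strategies. For this sequence, Observation~\ref{obs:step} therefore holds with only the mistakes of the other players counted, and so do Theorem~\ref{th:main} and Corollary~\ref{cor:late}. As $k\le\ell$, we get $\Pr(X_t\in G_k)\ge1-\delta$, which is trivial if $k=0$. So she earns at most $u^*+\delta(U-u^*)$. The two bounds differ by $\delta U$.
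\end{proof}

\section{Conclusions}
The convergence theorem of Ferraioli and Penna follows from a single fact: when $\eta R\ell p<1-\eps$, the number of outstanding eliminations decreases in expectation. Under Definition~\ref{def:fair}, the logarithm in their bounds is only the price of asking every block to succeed. Our bounds have the right order for concurrent updates, but we have not shown this for every combination of $\eta$, $R$ and $\ell$. We have also not revisited their counterexample to exact incentive compatibility or their comparison with the dynamics restricted to $\hat G$ \cite[Theorems~7 and~12]{FP}.

\end{document}
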